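# Quadratic regularization of Newton's method on convex functions: deterministic full-step rules have optimal exponent 15/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with quadratic regularization and full steps for minimizing a convex function with Lipschitz continuous Hessian. The known algebraic rules for the regularizing parameter guarantee an error $O(N^{-2})$ after $N$ iterations. We show that, up to logarithmic factors, the optimal dimension-independent guarantee for the best iterate of a deterministic rule is $N^{-15/7}$. This rate is attained by a rule that solves one linear system per iteration and uses no function values, line search or extrapolation. The rule requires the Lipschitz constant and a bound on the initial distance to a minimizer. The matching lower bound holds for every deterministic rule, however it uses past information, in dimension $O(N\log\log N)$.

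**Keywords:** convex minimization; Newton's method; regularization; worst-case complexity; lower bounds.

**AMS Classification:** 90C25, 90C60, 49M15.

## Introduction

We consider the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ which has a minimizer $x_\star$ and satisfies

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\forall x,y,\qquad \|x_0-x_\star\|\le R. \tag{1}$$

Our subject is the iteration

$$x_{k+1}=x_k-(\nabla^2f(x_k)+\mu_kI)^{-1}\nabla f(x_k). \tag{2}$$

A *deterministic rule* chooses $\mu_k\ge0$, with the matrix in (2) nonsingular, as a function of $L$, $R$ and the values, gradients and Hessians of $f$ at $x_0,\dots,x_k$. Thus $f$ is evaluated only at the iterates, and no step is rejected.

Karas, Santos and Svaiter [9] asked how to choose $\mu_k$ *a priori*, and gave algebraic rules under which the full step decreases $f$. For convex $f$, their largest parameter is $\mu_k=\sqrt{L\|\nabla f(x_k)\|}$. Mishchenko [11] and Doikov and Nesterov [7] proved that parameters of this form give the rate $O(N^{-2})$ when sublevel sets are bounded. This is also the rate of cubic regularization [15]. To our knowledge, it is the best published rate for (2) on this class of functions.

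Faster rates are known in other settings. With a Lipschitz third derivative, one obtains $O(N^{-3})$ [6]. Accelerated schemes, which are not of the form (2), achieve $O(N^{-3})$ [5, 14] and the optimal order $N^{-7/2}$ [2, 4, 10, 12]. For gradient descent, the choice of stepsizes alone improves the classical exponent [1]. It is therefore natural to ask how much can be gained from the choice of $\mu_k$ alone.

We answer this question for deterministic rules. With an absolute constant $C$ and for all large $N$:

- there is a deterministic rule with $\min_{k\le N}f(x_k)-f(x_\star)\le LR^3N^{-15/7}\log^CN$ for every convex $f$ satisfying (1) (Theorem 3.7);
- for every deterministic rule there is such an $f$, in dimension $O(N\log\log N)$, with $\min_{k\le N}f(x_k)-f(x_\star)\ge LR^3N^{-15/7}\log^{-C}N$ (Theorem 4.1).

Both proofs turn on one mechanism. Curvature concentrated near an iterate deflects a long step sideways. If the deflections are small, convexity limits the total concentrated curvature that the iterates can meet. Above a threshold, the sideways motion makes room for more curvature, and the deflections grow. The exponent $15/7$ comes from this threshold.

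As in [12, 16], we view (2) as an inexact proximal step. We also use Glaeser's argument for nonnegative functions [8] and the resisting oracles of [13].

Section 1 collects basic estimates. Section 2 states the algorithm, and Section 3 analyzes it. The lower bound is proved in Section 4, and Section 5 contains final remarks.

## 1 Preliminary results

We write

$$B_x(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0,\qquad e(x,s)=\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s.$$

The following Taylor bounds are classical:

$$\|e(x,s)\|\le\tfrac L2\|s\|^2,\qquad \left|B_x(x+s)-\tfrac12\langle s,\nabla^2f(x)s\rangle\right|\le\tfrac L6\|s\|^3,$$

$$\|e(x,s)-e(x,s')\|\le L\max\{\|s\|,\|s'\|\}\,\|s-s'\|. \tag{3}$$

Convexity gives a better bound along segments on which $f$ is nearly affine.

**Lemma 1.1.** *For all $x,s$ and $\theta\in[0,1]$,*

$$\|e(x,s)\|^2\le4L\|s\|B_x(x+s), \tag{4}$$

$$\|\nabla f(x+\theta s)-(1-\theta)\nabla f(x)-\theta\nabla f(x+s)\|\le4\theta\sqrt{L\|s\|B_x(x+s)}. \tag{5}$$

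*Proof.* The Hessian of $y\mapsto f(x+s+y)-f(x+y)$ has norm at most $L\|s\|$. Expanding this function and $\nabla f(x+y)$ gives

$$0\le B_{x+y}(x+y+s)\le B_x(x+s)+\langle e(x,s),y\rangle+L\|s\|\|y\|^2.$$

Minimizing over $y$ proves (4). The vector in (5) equals $e(x,\theta s)-\theta e(x,s)$. Apply (4) to both terms, using $B_x(x+\theta s)\le\theta B_x(x+s)$. □

Let $P_h=(I+h\nabla f)^{-1}$ be the proximal map, which is firmly nonexpansive.

**Proposition 1.2.** *Let $x_+$ be obtained from $x$ by (2) with $\mu=1/h$. Put $v=(x-x_+)/h$, $e=e(x,x_+-x)=\nabla f(x_+)-v$ and $p=P_h(x)$. Then $\|x_+-x\|$ and $\|p-x\|$ are at most $h\|\nabla f(x)\|$, and*

$$\|x_+-p\|\le h\min\{\|e\|,\|e(x,p-x)\|\}. \tag{6}$$

*For every $z$, with $q=\nabla f(z)$,*

$$2B_z(x_+)-2B_z(x)+h\|v-q\|^2+h\big(\|\nabla f(x_+)\|^2-\|q\|^2\big)\le h\|e\|^2. \tag{7}$$

*Inequality (7) also holds with $x_+$ replaced by $p$, $v=\nabla f(p)$ and $e=0$.*

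*Proof.* We have $x_+=P_h(x+he)$ and $(I+h\nabla^2f(x))(x_+-p)=h\,e(x,p-x)$, which give (6). By convexity, $B_z(x_+)-B_z(x)\le-h\langle\nabla f(x_+)-q,v\rangle$. Expanding this inner product in squares gives (7), and the same argument applies to $p$. Taking $z=x$ there yields $\|\nabla f(p)\|\le\|\nabla f(x)\|$, which bounds $\|p-x\|$. The bound on $\|x_+-x\|$ is immediate from (2). □

The next lemma is the discrete form of a classical estimate for gradient flows [3].

**Lemma 1.3.** *Let $z_{k+1}=P_{h_k}(z_k)$ and $t_k=\sum_{l<k}h_l$. Then $\|\nabla f(z_k)\|$ is nonincreasing and, for every $z$ and $k\ge1$,*

$$\|\nabla f(z_k)\|^2\le\|\nabla f(z)\|^2+\|z_0-z\|^2/t_k^2.$$

*Proof.* Monotonicity was shown above. With $G_k=\|\nabla f(z_k)\|^2$, convexity gives $f(z_k)\ge f(z_{k+1})+h_kG_{k+1}$ and

$$\|z_k-z\|^2\ge\|z_{k+1}-z\|^2+2h_k(f(z_{k+1})-f(z))+h_k^2G_{k+1}.$$

Hence $\|z_k-z\|^2+2t_k(f(z_k)-f(z))+t_k^2G_k$ is nonincreasing. By convexity, its first two terms add up to at least $-t_k^2\|\nabla f(z)\|^2$. □

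## 2 The algorithm

The algorithm uses three absolute constants, chosen in this order: a large $c$, a large $\tau_0$ and a small $c_0$. For $\tau\ge\tau_0$, put

$$\Lambda=\log_2\tau,\qquad\eta=\Lambda^{-c},\qquad W(r)=r^3/\tau+r^4/\tau^2.$$

**Algorithm 1.** Input: $x_0$, $L$, $R$.

1. Set $\varepsilon=c_0LR^2$. Iterate (2) with $\mu_k=2LR$ until $\|\nabla f(x_k)\|\le\varepsilon$.
2. Set $\lambda=\sqrt{\varepsilon/L}$. Let $\tau\ge\tau_0$ be the least integer with $\eta^2\tau^5\ge20R/\lambda$.
3. From the current point, run the phase below on the rescaled function $f(\lambda\,\cdot)/(L\lambda^3)$.
4. Halve $\varepsilon$ and go to Step 2.

**Phase.** Set $\rho=\tau$. Repeat (a)–(c), stopping at the first iterate whose gradient norm is at most $1/2$.

- (a) Set $h=\eta/(\tau W(\rho)^{1/3})$.
- (b) Iterate (2) with $\mu_k=1/h$, accumulating $Y=\sum h\|\nabla f(x_{k+1})+\mu_k(x_{k+1}-x_k)\|^2$ from zero. End after $\lceil\tau/h\rceil$ steps, or as soon as $Y>\tau^{-3}$.
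- (c) If $Y\le\tau^{-3}$, set $\rho\leftarrow\max\{\rho/2,1/\tau\}$. Otherwise set $\rho\leftarrow2\rho+\sqrt{\tau Y}$.

We record some features of the algorithm.

i) An execution of (b) is called a *window*. It *succeeds* if $Y\le\tau^{-3}$ and *fails* otherwise. Its steps are kept in both cases.

ii) In the original variables, $\mu_k=\sqrt{L\varepsilon}/h$. The rules of [7, 11] correspond to $h\approx1$. Here $h$ can be of order $\eta\tau^{1/3}$.

iii) We always have $h\le\eta\tau^{-2/3}/\rho\le\eta\tau^{1/3}$. A success multiplies $h$ by at most $3$, and a failure decreases it.

**Proposition 2.1.** *The iterates of Step 1 stay within distance $R$ of $x_\star$, and this step ends after at most $\lceil64/c_0^2\rceil$ iterations.*

*Proof.* Suppose $\|x-x_\star\|\le R$, and put $a=\|p-x\|$. Firm nonexpansiveness gives $a\le R$ and $\|p-x_\star\|\le\|x-x_\star\|-a^2/(2R)$. By (6), $\|x_+-p\|\le a^2/(4R)$. The distance to $x_\star$ therefore decreases by at least $a^2/(4R)$, so $\sum a^2\le4R^2$. Finally, $\|x_+-x\|\le5a/4$ gives $\|\nabla f(x_+)\|\le4LRa$. □

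## 3 Convergence analysis

Until Theorem 3.7 we consider one phase, in the rescaled variables. Thus $L=1$ and $\|\nabla f(x_0)\|\le1$. We assume

$$\|x_0-x_\star\|\le R_0:=\eta^2\tau^5/10.$$

The notations $a\lesssim b$ and $a=\tilde O(b)$ hide a factor $\Lambda^C$, where $C$ is absolute and independent of $c$.

Fix $K$ such that the phase performs at least $K$ steps, and consider only these steps. Write $g_k,H_k$ for the gradient and Hessian at $x_k$, and $h_k,v_k,e_k$ for the quantities of Proposition 1.2. Put $h_k=1$ for $k\ge K$, and $t_k=\sum_{l<k}h_l$. A window lasts at most $2\tau$ in the time $t$. Taking $z=x_k$ in (7) gives

$$\|g_{k+1}\|^2\le\|g_k\|^2+\|e_k\|^2. \tag{8}$$

In the first window, $h\le\tau^{-5/3}$ and $\|e_k\|\le h^2\|g_k\|^2/2$. By (8), $\|g_k\|^2\le2$ throughout it, so $Y\le2\tau h^4$ and the window succeeds. It has $O(\tau^{8/3}/\eta)$ steps, and we may assume that it is complete.

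Number the completed successful windows $0,\dots,J$. *Epoch $j$* consists of the windows after the $j$th successful one, up to and including the next successful one (or up to step $K$). Let $s_j$ be the first index of the $j$th successful window, and define

$$z^j_{s_j}=x_{s_j},\qquad z^j_{k+1}=P_{h_k}(z^j_k).$$

**Lemma 3.1.** *For each $j$ there is an index $i$ with $\tau/4\le t_i-t_{s_j}\le\tau/2$ such that $z=z^j_i$ satisfies*

$$\|x_i-z\|\le2/\tau,\qquad B_z(x_i)\le32\tau^{-3}.$$

*Moreover, some later iterate of this window satisfies $\|g_k\|^2\le\|\nabla f(z)\|^2+1/20$.*

*Proof.* Put $u_k=x_k-z^j_k$. In this window, (6) gives $\|u_k\|\le\sum h\|e_l\|\le2/\tau$. Also,

$$h\langle g_{k+1}-\nabla f(z^j_{k+1}),u_{k+1}\rangle=\langle u_k-u_{k+1}+he_k,u_{k+1}\rangle\le\tfrac12(\|u_k\|^2-\|u_{k+1}\|^2)+2h\|e_k\|/\tau.$$

The left side is at least $hB_{z^j_{k+1}}(x_{k+1})$, and the right sides add up to at most $4/\tau^2$. Averaging gives $i$. For the last claim, sum (7) from $i$ to the end of the window. □

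Fix $j$ and the corresponding $i,z$. Write $q=\nabla f(z)$ and $B=B_z$. Let $b$ be the first point $z^j_l$ with $T:=t_l-t_i\ge20\Lambda\tau$, and put

$$A_j=\|q\|^2,\qquad\delta_j=A_j-\|\nabla f(b)\|^2\ge0,\qquad r_j=1/\tau+\tau\sqrt{\delta_j},\qquad d=(b-z)/T.$$

In Lemmas 3.2–3.5 we assume $A_j\le2$, so that $\|d\|\le2$ and $r_j\le2\tau$.

For $r\ge r_j$, write $\beta=r^2/\tau$ and $W=W(r)$. Note that $\beta\le r^3$ and $\beta\le\sqrt W$. An iterate $x_k$ of epoch $j$ is *$r$-admissible* if

$$t_k-t_i\le9\Lambda\tau\qquad\text{and}\qquad\sum_{l=i}^{k-1}h_l\|e_l\|^2\le4\beta.$$

In the epoch we have $t_k-t_i\ge\tau/2$, and each of its steps $k$ satisfies $h_l\ge h_k/3$ for $i\le l<k$. Finally, define

$$\|y\|_k^2=\frac{\langle y,H_ky\rangle}{r^3}+\frac{\|y\|^2}{r^2},\qquad\Delta_\ell(x)=f(x+\ell d)-2f(x)+f(x-\ell d)\ge0.$$

**Lemma 3.2.** *Let $x_k$ be $r$-admissible. Then $A_j-\|\nabla f(P_{h_k}(x_k))\|^2\lesssim\beta/\tau$, and*

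$$B(x_k)+\sum_{l=i}^{k-1}h_l\Big(\|v_l+d\|^2+\big|\|g_{l+1}\|^2-A_j\big|\Big)\lesssim\beta. \tag{9}$$

*If $x=x_k+ud+y'$ with $|u|\le\tau/8$ and $\|y'\|_k\le1$, then for every $y$,*

$$B(x)\lesssim r^3,\qquad|\langle\nabla B(x),d\rangle|\lesssim r^3/\tau,\qquad|\langle\nabla B(x),y\rangle|\lesssim r^3\|y\|_k. \tag{10}$$

*Proof.* Sum (7) along $z^j$ from $z$ up to $b$, and use the Cauchy–Schwarz inequality. This gives

$$B(b)\le T\delta_j/2,\qquad\|z^j_l-z+(t_l-t_i)q\|\le T\sqrt{\delta_j},\qquad\|d+q\|\le\sqrt{\delta_j}.$$

By (6) and admissibility, $\|x_l-z^j_l\|\lesssim r$ for $i\le l\le k$, and $\|P_{h_k}(x_k)-z^j_{k+1}\|\lesssim r$.

For any $x$ and $u>0$, convexity gives $2(f(x)-f(b))\le u\|\nabla f(x)\|^2+\|x-b\|^2/u$. Since $B(x)\ge0$, it follows that

$$u\big(A_j-\|\nabla f(x)\|^2\big)\le2B(b)+\|x-b-uq\|^2/u.$$

For $x=x_l$ and $u=T-(t_l-t_i)\ge T/2$, we obtain $A_j-\|g_l\|^2\lesssim\beta/\tau$. The same argument applies to $P_{h_k}(x_k)$. Summing (7) along the iterates and using these lower bounds proves (9).

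Let $a=z+(t_k-t_i)d$ and $y_0=x_k-a$. Then $\|y_0\|\lesssim r$, and $B\lesssim\beta$ on the segment $[z,b]$, which contains $a$. The second difference of $B$ at $a$, $(a+x_k)/2$, $x_k$ shows that $\|y_0\|_k\lesssim1$. Whenever $\|y\|_k\lesssim1$,

$$B(x_k+y)\le B(x_k+y)+B(x_k-y)\le2B(x_k)+\langle y,H_ky\rangle+\|y\|^3/3\lesssim r^3.$$

Now $x_k+ud+y'$ is the midpoint of $a+2ud$ and $x_k+y_0+2y'$. Hence $B\lesssim r^3$ there for $|u|\le\tau/4$ and $\|y'\|_k\le2$. Since $B$ is convex and nonnegative, the derivative bounds follow. □

In particular, $\Delta_\ell(x)\lesssim\ell r^3/\tau$ whenever $x\pm\ell d$ lie in the region of (10).

**Lemma 3.3.** *Consider a step of the epoch from an $r$-admissible $x_k$. Put $h=h_k$, $E=h^3W$ and $y=x_{k+1}-x_k-hd$. Then*

$$h\|e_k\|^2\lesssim h^2\Delta_h(x_k)+E\|y\|_k^2+h^2\sqrt W\|y\|^2+h\|y\|^4\lesssim E\,(1+E/\beta+h^3E). \tag{11}$$

*Proof.* Put $x=x_k$, $u=\tau/8$ and $Q=\nabla^2f(x+hd)-H_k$. Then

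$$e_k=e(x,hd)+Qy+e(x+hd,y).$$

By (4), $\|e(x,hd)\|^2\lesssim h\Delta_h(x)$. Also, $\|e(x+hd,y)\|\le\|y\|^2/2$.

To bound $Qy$, let $\|y'\|_k\le1$ and $\theta=h/u$. Apply (5) and (10) to the segment from $x+y'$ to $x+ud$, whose length is at most $\tau+r$:

$$\|\nabla f(x+hd+(1-\theta)y')-(1-\theta)\nabla f(x+y')-\theta\nabla f(x+ud)\|\lesssim h\sqrt W.$$

Subtracting the case $y'=0$ gives $\|Qy'\|\lesssim h\sqrt W+\|y'\|^2$. Take $y'=\alpha y$ and optimize over $0<\alpha\le1/\|y\|_k$. This gives $\|Qy\|^2\lesssim h^2W\|y\|_k^2+h\sqrt W\|y\|^2$, and proves the first inequality.

Next, $uH_kd=\nabla B(x+ud)-\nabla B(x)-e(x,ud)$. Hence (4) and (10) yield

$$|\langle y,H_kd\rangle|\lesssim\sqrt W\|y\|+\frac{r^{3/2}}\tau\langle y,H_ky\rangle^{1/2}.$$

Since $g_k=v_{k-1}+e_{k-1}$, (9) gives $\|g_k+d\|^2\lesssim\beta/h$. Equation (2) reads $y/h+H_ky=-(g_k+d)-hH_kd$. Taking its inner product with $y$, we find

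$$X:=\|y\|^2/h+\langle y,H_ky\rangle\lesssim\beta+E+h^2r^3/\tau^2\lesssim\beta+E,$$

where we used $2h^2r^3\le hr^2+h^3r^4$. Finally, $\|y\|_k^2\le2X/\beta$ and $\|y\|^2\le hX$. So the middle expression in (11) is $\lesssim E+EX/\beta+h^3X^2$, which gives the second inequality. □

The next lemma is the central estimate. When $E$ is small, a whole window obeys the same bound as a single step, up to logarithms.

**Lemma 3.4.** *Suppose that steps $k_0,\dots,k_1-1$ lie in one window of the epoch, with $h\ge\tau^{-6}$, and that $x_{k_1}$ is $r$-admissible. Then*

$$\sum_{k=k_0}^{k_1-1}h\|e_k\|^2\lesssim h^3W.$$

*Proof.* Let $\ell=mh\le\tau/16$, with $m$ a positive integer. Put $y_k=x_{k+m}-x_k-\ell d$ for $k_0\le k\le k_1-m$. We first show that

$$\|y_k\|^2\lesssim\ell\beta,\qquad\sum_kh\|y_k\|^2\lesssim\ell^2\beta,\qquad\sum_kh\|y_k\|_k^2\lesssim\ell. \tag{12}$$

The first two bounds follow from (9) and the Cauchy–Schwarz inequality. By (7) with $z=x_k$,

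$$2B_{x_k}(x_{k+m})\le\sum_{l=k}^{k+m-1}h\big(\|g_k\|^2-\|g_{l+1}\|^2+\|e_l\|^2\big).$$

So (9) gives $\sum_khB_{x_k}(x_{k+m})\lesssim\ell\beta$. Using (10) at $x_k$ and at $x_{k+m}$,

$$\langle y_k,H_ky_k\rangle\lesssim B_{x_k}(x_{k+m}-\ell d)+\|y_k\|^3\lesssim B_{x_k}(x_{k+m})+\ell r^3/\tau+r\|y_k\|^2.$$

Summing proves the third bound in (12).

We next claim that, for $x\in\{x_k,x_k+\ell d\}$,

$$\Big(\sqrt{\Delta_\ell(x+y_k)}-\sqrt{\Delta_\ell(x)}\Big)^2\lesssim\Pi_k:=\frac{\ell r^3}\tau\|y_k\|_k^2+r\|y_k\|^2. \tag{13}$$

If $\|y_k\|_k\ge1/2$, this follows from (10) at $x_k$ and $x_{k+m}$. Otherwise, for $y_k\neq0$, let $M=1/\|y_k\|_k$ and $\phi(\alpha)=\Delta_\ell(x+\alpha y_k)$. On $[-M,M]$ we have $0\le\phi\lesssim\ell r^3/\tau$. Moreover, $\phi''$ is $4\|y_k\|^3$-Lipschitz and $M\|y_k\|\le r$. The second difference at $0,\pm M$ then provides a number $\Pi\lesssim\Pi_k$ with $|\phi''|\le\Pi$ and $\phi\le\Pi M^2/4$ on $[-M,M]$.

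For $\alpha\in[0,1]$ and $a=\sqrt{\phi(\alpha)/\Pi}$, we have $0\le\phi(\alpha\pm a)\le\phi(\alpha)\pm a\phi'(\alpha)+\Pi a^2/2$. Thus $|\phi'|\le\frac32\sqrt{\Pi\phi}$ on $[0,1]$, which proves (13).

By (12), $\sum_kh\Pi_k\lesssim\ell^2W$. Define

$$U(\ell)^2=\sum_{k=k_0}^{k_1}h\Delta_\ell(x_k),\qquad U_\pm(\ell)^2=\sum_{k=k_0}^{k_1}h\Delta_\ell(x_k\pm\ell d).$$

Inequality (13) compares $x_k$ with $x_{k+m}-\ell d$, and $x_{k+m}$ with $x_k+\ell d$. In each comparison at most $m$ terms of $U(\ell)^2$ are unmatched, and these contribute $\tilde O(\ell^2W)$. Minkowski's inequality therefore gives $U(\ell)\le U_\pm(\ell)+\tilde O(\ell\sqrt W)$.

Since $\Delta_{2\ell}(x)=\Delta_\ell(x-\ell d)+2\Delta_\ell(x)+\Delta_\ell(x+\ell d)$, we conclude that

$$\frac{U(\ell)}\ell\le\frac{U(2\ell)}{2\ell}+\tilde O(\sqrt W).$$

After $O(\Lambda)$ doublings from $\ell=h$ we reach $\ell\in(\tau/16,\tau/8]$, where (10) gives $U(\ell)/\ell\lesssim\sqrt W$. Hence $\sum_kh^2\Delta_h(x_k)\lesssim h^3W$. Now sum the first inequality of (11), using (12) with $m=1$ and $\beta\le\sqrt W$. □

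Let $D_j=\sum\|x_{k+1}-P_{h_k}(x_k)\|$, the sum being over $s_j\le k<s_{j+1}$, with $s_{J+1}=K$.

**Lemma 3.5.** *Suppose that epoch $j$ starts with $\rho\le\tau^3$. Then it contains at most $2\Lambda+2$ failures. Each failure produces a new value*

$$\rho\lesssim\tau r_j\min\{r_j,1\},$$

*so that $\rho\le\tau^3$ is preserved. Moreover, $D_j\lesssim\eta r_j+1/\tau$.*

*Proof.* We argue by induction over the steps of the epoch. While there have been at most $2\Lambda+2$ failures, the time condition for admissibility holds. The values of $Y$ in the earlier failed windows of the epoch add up to at most $\rho^2/\tau$. Thus, before each step, the sum in the definition of admissibility is at most $3\rho^2/\tau$.

Suppose $\rho\ge r_j$, and take $r=\rho$. Then $E=\eta^3\tau^{-3}$, so (11) gives $h\|e_k\|^2\le\tau^{-3}$ when $c$ is large. Hence $x_{k+1}$ is admissible too. Lemma 3.4 now gives $Y\lesssim\eta^3\tau^{-3}$, so the window does not fail. A failure therefore requires $\rho<r_j\le2\tau$. Each failure at least doubles $\rho\ge1/\tau$, which bounds their number.

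Let $k$ be the last step of a failed window. Take $r=r_j$ and $p=P_h(x_k)$. By Lemma 3.1 and (8), $\|g_k\|^2\le3+9\rho^2/(\tau h)$. Remark iii) then gives $h\|g_k\|\lesssim\tau^{1/3}$. By (7) and Lemma 3.2,

$$2B_{x_k}(p)\le h\big(\|g_k\|^2-\|\nabla f(p)\|^2\big)\lesssim\beta.$$

Thus $\|e(x_k,p-x_k)\|^2\lesssim\tau^{1/3}\beta$ by (4), and $\|x_{k+1}-p\|\lesssim\eta r$ by (6). The other steps contribute at most $2/\tau$ per window to $D_j$. This proves the bound on $D_j$.

By (3), $h\|e_k\|^2\lesssim h(\tau^{1/3}\beta+\tau^{2/3}r^2)\lesssim\tau r^2$. If $r\le1$, then $E\le2r^3$, and (11) gives the better bound $h\|e_k\|^2\lesssim\tau r^4$. The bound on the new $\rho$ follows. □

**Proposition 3.6.** *The phase ends after $\tilde O(\tau^{14/3}/\eta)$ steps. During it, the distance to $x_\star$ increases by at most $\tilde O(\tau^3)$.*

*Proof.* Let $G^j(t)=\|\nabla f(z^j_k)\|^2$, where $k$ is the first index with $t_k\ge t$. For $k\ge s_{j+1}$ we have $\|z^j_k-z^{j+1}_k\|\le D_j$. By Lemma 1.3,

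$$G^{j+1}(t+\tau/4)\le G^j(t)+64D_j^2/\tau^2\qquad(t\ge t_{s_{j+1}}).$$

Also, $A_j\le G^j(t_{s_j}+\tau/4)$ and $t_{s_{j+1}}-t_{s_j}\ge\tau$. Iterating, we obtain for $l<j$

$$A_j\le G^l\big(t_{s_l}+\tfrac34(j-l)\tau\big)+\frac{64}{\tau^2}\sum_{a=l}^{j-1}D_a^2. \tag{14}$$

If $j-l=m:=\lceil40\Lambda\rceil$, the first term on the right is at most $A_l-\delta_l$.

We show by induction that $A_j\le2$ for $j\le\min\{J,\eta^2\tau^4\}$. Clearly $A_0\le1$. Suppose the claim holds below $j$, and put $S=\sum_{l<j}\delta_l$. By Lemma 3.5, $\tau^{-2}\sum_{l<j}D_l^2\lesssim\eta^2(S+1)$. Sum (14) over the pairs $(l,l+m)$ with $l+m<j$, and bound each remaining $\delta_l$ by $2$. This gives $S\le4m+\tilde O(\eta^2)(S+1)$. For large $c$ we conclude that

$$S\lesssim1,\qquad\frac{64}{\tau^2}\sum_{l<j}D_l^2\le\frac1{16}.$$

Now (14) with $l=0$, and Lemma 1.3 with $z=x_\star$, give

$$A_j\le\min\{1,4R_0^2/(j\tau)^2\}+1/16.$$

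This completes the induction.

For $j<J$ the phase did not stop in the $j$th successful window, so $A_j\ge1/5$ by Lemma 3.1. The last display excludes this for $j=\lceil6R_0/\tau\rceil$. Hence $J\le\eta^2\tau^4$ and $\sum_{j\le J}r_j^2\lesssim\tau^2$. In particular $\sum_jD_j\lesssim\tau^3$. This bounds the increase in distance, because $P_h$ is nonexpansive and fixes $x_\star$.

A window has at most $2\tau^2W(\rho)^{1/3}/\eta$ steps. Directly after a failure in epoch $j$, Lemma 3.5 bounds this by

$$2(\tau^{5/3}\rho+\tau^{4/3}\rho^{4/3})/\eta\lesssim\tau^{8/3}r_j^2/\eta.$$

After successes this bound decreases geometrically until $\rho=1/\tau$, where it is $O(\tau^{2/3}/\eta)$. Therefore

$$\eta K\lesssim\tau^{8/3}\Big(1+\sum_jr_j^2\Big)+(J+1)\tau^{2/3}\lesssim\tau^{14/3}.\qquad\square$$

**Theorem 3.7.** *There are absolute constants $C,N_0$ with the following property. For every convex $f$ satisfying (1) and every $N\ge N_0$, Algorithm 1 produces an iterate $x_k$, $k\le N$, with*

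$$\|\nabla f(x_k)\|\le\frac{LR^2\log^CN}{N^{15/7}},\qquad f(x_k)-f(x_\star)\le\frac{LR^3\log^CN}{N^{15/7}}.$$

*Proof.* Up to logarithmic factors, $\tau^5$ equals $R/\lambda$. If a phase starts within $2R$ of $x_\star$, Proposition 3.6 applies. The distance to $x_\star$ then increases by at most $\tilde O(\tau^3)\lambda\le R(\lambda/R)^{1/3}$, when $c_0$ is small. The values $\lambda/R$ decrease geometrically from $\sqrt{c_0}$, so these increases add up to at most $R$. By Proposition 2.1 and induction, all iterates stay within $2R$ of $x_\star$.

The phase with parameter $\varepsilon$ ends with gradient norm at most $\varepsilon/2$. It takes at most $(LR^2/\varepsilon)^{7/15}$ steps, up to logarithmic factors. Summing over the phases gives the first bound, and convexity gives the second. □

## 4 A matching lower bound

**Theorem 4.1.** *There are absolute constants $C,N_0$ with the following property. For every $N\ge N_0$, every $L,R>0$ and every deterministic rule, which may depend on $N$, there is a convex $f$ satisfying (1) with $x_0=0$, in dimension $O(N\log\log N)$, such that for all $k\le N$*

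$$\|\nabla f(x_k)\|\ge\frac{LR^2}{N^{15/7}\log^CN},\qquad f(x_k)-f(x_\star)\ge\frac{LR^3}{N^{15/7}\log^CN}.$$

We build $f$ while the rule runs, without changing earlier answers. The notation of Sections 2 and 3 is discarded. Here $N$ is large, and $O(\cdot)$ and $\asymp$ hide absolute constants only.

**Parameters.** Put

$$\Lambda=\lceil\log_2N\rceil+2,\qquad H=\Lambda^{32}N^{1/14},\qquad\gamma_0=\Lambda^{-2}N^{-1/2},\qquad n_0=1,$$

$$\gamma_{j+1}=\min\{\Lambda^{-20},\ \Lambda^{-16}H\gamma_j/\sqrt{n_j}\},\qquad n_{j+1}=1+\gamma_{j+1}^{-1/2}/H. \tag{15}$$

Let $m$ be the first index with $\gamma_m=\Lambda^{-20}$. The numbers $X_j=H^6\gamma_j\le H^6$ satisfy $X_1=\Lambda^{206}$. For $1\le j<m-1$,

$$X_{j+1}/X_j\ge\Lambda^{-17}\min\{H,X_j^{1/4}\}\ge\Lambda^{-17}X_j^{1/6}\ge X_j^{1/12}.$$

Thus the $\gamma_j$ increase and $m=O(\log\Lambda)$.

**Coordinates.** Write $x=(t,z^1,\dots,z^m)$. Let $\mathbf e$ be the unit vector of the coordinate $t$, let $P=I-\mathbf e\mathbf e^T$, and let $E_jx=z^j$.

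Each block has one coordinate for each dyadic interval of $\{0,\dots,2^{\Lambda-1}-1\}$. Let $a_I$ be the indicator vector of the intervals containing $I$. Let $b_J$ be the indicator vector of the maximal dyadic intervals in $\{J,\dots,2^{\Lambda-1}-1\}$. This is the classical Rademacher–Menshov factorization:

$$\|a_I\|^2,\ \|b_J\|^2\le\Lambda,\qquad\langle a_I,b_J\rangle=\mathbf 1_{I\ge J}.$$

**Kinks.** Fix a smooth convex $\varphi$ with $\varphi(s)=\max\{s,0\}$ for $|s|\ge1$ and $\varphi''>0$ on $(-1,1)$. The *kink* with center $p$, size $\kappa$ and tilt $u\perp\mathbf e$, where $\|u\|\le\Lambda^{-2}$, is

$$K(x)=\kappa^2r\,\varphi\big(\langle v,x-p\rangle/r\big),\qquad v=\mathbf e-u,\quad\zeta=P(x-p),\quad r=\sqrt{\kappa^2+\|\zeta\|^2}.$$

Since $\varphi(s)-s\varphi'(s)\ge0$, the perspective of $\varphi$ is nondecreasing in $r$. Hence $K$ is convex. It vanishes where $\langle v,x-p\rangle\le-r$, and it equals $\kappa^2\langle v,x-p\rangle$ where $\langle v,x-p\rangle\ge r$. By homogeneity,

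$$\|\nabla K\|=O(\kappa^2),\qquad\|\nabla^3K(x)\|=O\big(\kappa^2/(\kappa+\|x-p\|)^2\big). \tag{16}$$

Where $\|\zeta\|\le\kappa$, differentiation gives $\nabla K=O(\kappa^2)v+O(\kappa)\zeta$ and

$$\nabla^2K=\alpha vv^T+\alpha'P+O(1)(v\zeta^T+\zeta v^T)+O(1/\kappa)\zeta\zeta^T, \tag{17}$$

with scalar coefficients and $0\le\alpha,\alpha'=O(\kappa)$. If also $|\langle v,x-p\rangle|\le0.8\kappa$, then $\alpha,\alpha'\asymp\kappa$.

**Smooth maxima.** For at most $N+1$ numbers $\ell_J$, define $F=\operatorname{smax}_w(\ell)$ by $\sum_J(\ell_J-F)_+^\Lambda=w^\Lambda$. Entries with $\ell_J\le\max\ell-w$ have no effect on $F$.

Put $\sigma_J=(\ell_J-F)_+/w$. By Hölder's inequality, $1\le\sum\sigma_J^{\Lambda-i}\le2^i$ for $i\le3$. Implicit differentiation along $\xi$ gives $F'=\sum\omega_J\xi_J$, with weights $\omega_J\propto\sigma_J^{\Lambda-1}$ of sum one. Differentiating further,

$$0\le F''=O(\Lambda\|\xi\|_\infty^2/w),\qquad F'''=O(\Lambda^2\|\xi\|_\infty^3/w^2). \tag{18}$$

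**The function.** Near the iterates, $f$ will equal the convex function

$$-t+C_0(x)+\sum_{j=1}^m\operatorname{smax}_{w_j}\big((\ell_{j,J}(x))_J\big), \tag{19}$$

where

$$w_j=\gamma_j^{3/2},\qquad\ell_{j,J}(x)=\text{const}+\gamma_j\langle a_J,z^j\rangle+C_{j,J}(x).$$

We call $\ell_{j,J}$ a *piece* of level $j$. Each $C_{j,J}$ is a sum of kinks, called a *chain* of level $j$. The only chain of level $0$ is $C_0$, and it has weight one.

Let $t_k$ be the first coordinate of $x_k$, and put $h_k=t_{k+1}-t_k$. An iterate $x_k$ is *fresh* if $k=0$ or $h_{k-1}\ge1$. Each fresh iterate begins a *cluster*, which lasts until the next fresh iterate.

The chain $C_0$ and the pieces $\ell_{j,0}$, with constant zero, are born at $x_0$. Further pieces are born in order, only at fresh iterates, by a rule given after Lemma 4.3. Let $J_j$ be the index of the newest piece of level $j$. Define, as a vector in block $j$,

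$$u^j=\Lambda^{-6}(b_{J_j}+3\Lambda^3b_{J_j+1}),\qquad u^{m+1}=0.$$

These vectors are constant within a cluster. After the births at $x_k$, and before answering the query there, we update every chain of level $j$ as follows.

1. If $x_k$ is fresh and the chain existed earlier, add a *mirror* kink centered at $(x_{k-1}+x_k)/2$. Its tilt is opposite to that of the chain's ordinary kinks from the preceding cluster. Its squared size is the sum of their squared sizes.
2. A newborn chain receives an *ordinary* kink centered at $x_k$. For an older chain, let $t'$ and $\kappa'$ be the $t$-coordinate of the center and the size of its last ordinary kink. If $t_k>t'$, add an ordinary kink centered at $Px_k+\max\{t_k,t'+1.1\kappa'\}\mathbf e$.

An ordinary kink has the current tilt $u^{j+1}$. The $c$th ordinary kink of a chain has size $\gamma_j/\sqrt c$. At level $0$ only, the counter $c$ restarts in each cluster.

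We prove by induction that the steps $s_l=x_{l+1}-x_l$ satisfy

$$h_l>0,\qquad\|Ps_l\|\le h_l/\Lambda,\qquad\|E_js_l\|\le\Lambda^4\gamma_jh_l\ \text{ if }h_l<1. \tag{20}$$

In the next two lemmas, (20) is assumed for $l<k$.

**Lemma 4.2.** *The kinks added at $x_k$ vanish near the earlier iterates. Moreover:*

1. *In each chain, all kinks are affine near $x_k$, except possibly the last two ordinary ones. The exceptions belong to the current cluster and satisfy $\|E_i\zeta\|\le3\kappa\Lambda^4\gamma_i$ for all $i$. One of them satisfies $|\langle v,x_k-p\rangle|\le0.8\kappa$.*
2. *For each $j\ge1$ there is a matrix $T_j$ such that $\nabla\ell_{j,J}(x_k)=\gamma_j(E_j+T_j)^Ta_J$ for all existing pieces. It satisfies $\|T_j\|=O(\Lambda^{3/2}\gamma_j)$ and $\|E_iT_j^T\|=O(\Lambda^{3/2}\gamma_i)$ for all $i$.*

*Proof.* After each update, the current iterate is not beyond the last center of any chain in the coordinate $t$. Consecutive ordinary centers are at least $1.1\kappa'$ apart. Mirror kinks have size at most $\gamma_j\sqrt\Lambda$ and lie at $t$-distance at least $1/2$ from the iterates. Together with $\|Ps_l\|\le h_l/\Lambda$, these facts prove the claims on vanishing and affinity.

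A kink that is not affine near $x_k$ was added at $t$-distance at most $3\kappa<1$ from $x_k$. So it belongs to the current cluster, and (20) bounds $\zeta$. Either $x_k$ is the last center, or it lies between two centers exactly $1.1\kappa'$ apart. Since $0.55\sqrt2<0.8$, item 1 follows.

For item 2, let $c_J$ be the present number of ordinary kinks of $C_{j,J}$, and let $c'_J$ be that number at the end of the preceding cluster. The $t$-coordinate of the $(c+1)$th center is a nondecreasing function of that of the $c$th center, and this function is the same for all chains of level $j$. Hence $c_J$ and $c'_J$ are nonincreasing in $J$. Also $c_J\ge J_j-J+1$, because every fresh iterate adds an ordinary kink.

Put $\Sigma(c)=\gamma_j^2\sum_{i\le c}1/i\le\gamma_j^2\Lambda$. The mirror kinks cancel the tilts of earlier clusters, so

$$G_J:=\nabla C_{j,J}(x_k)=2\Sigma(c'_J)\mathbf e+\big(\Sigma(c_J)-\Sigma(c'_J)+O(\gamma_j^2/c_J)\big)(\mathbf e-u^{j+1})+\epsilon_J. \tag{21}$$

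Here $\epsilon_J\perp\mathbf e$ and $\|E_i\epsilon_J\|=O(\Lambda^4\gamma_i\gamma_j^2/c_J)$. With $G_{-1}=0$, the sequence $(G_J)$ thus has total variation $O(\Lambda\gamma_j^2)$. For $i\le j$, its block $i$ has total variation $O(\Lambda^5\gamma_i\gamma_j^2)$. The matrix $T_j=\gamma_j^{-1}\sum_Jb_J(G_J-G_{J-1})^T$ has the required properties. □

Let $\bar\kappa_j(k)$ be the average, with the weights $\omega_J$ at $x_k$, of the sizes of the last ordinary kinks in the chains of level $j$.

**Lemma 4.3.** *For every $\mu_k\ge0$, step $k$ satisfies (20), and $h_k\asymp1/(\mu_k+\sum_j\bar\kappa_j(k))$. Fix $j\ge1$ and put $d_k=\Lambda^5\gamma_j^2h_k$. There is a number*

$$p_k\asymp\Lambda^{-6}\gamma_j\bar\kappa_{j-1}(k)h_k^2,$$

*determined by this step, such that every present or future piece of level $j$ satisfies*

$$\ell_{j,I}(x_{k+1})-\ell_{j,I}(x_k)=p_k\big(\mathbf 1_{I\ge J_j}+3\Lambda^3\mathbf 1_{I>J_j}\big)+\epsilon_I. \tag{22}$$

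*Here $J_j$ is taken at $x_k$, and $|\epsilon_I|\le(d_k+\Lambda^2p_k)/2$. If $p_k\le5w_j$, then $|\epsilon_I|\le d_k/2$.*

*Proof.* We omit the index $k$, and put $\nu=\mu+\sum_j\bar\kappa_j$ and $g=\nabla f(x_k)$. Let $A$ be $\mu I$ plus the weighted sum of the Hessians of the chains. By (17) and Lemma 4.2,

$$A=\nu_0\mathbf e\mathbf e^T+\nu_1P+O(\nu\Lambda^{-2}),\qquad\nu_0,\nu_1\asymp\nu,$$

where $\nu_1$ is $\mu$ plus the weighted sum of the coefficients $\alpha'$. Equation (2) becomes

$$As+\sum_j(E_j+T_j)^Ty_j=-g,\qquad y_j=W_j(E_j+T_j)s. \tag{23}$$

Here $W_j=\gamma_j^2\sum_{I,J}(\partial_I\partial_J\operatorname{smax}_{w_j})\,a_Ia_J^T\succeq0$, the sum being over existing pieces. By (18), $\|W_j\|=O(\Lambda^2\gamma_j^2/w_j)$. Also $W_jb_{J_j+1}=0$.

By (16), $\|g+\mathbf e\|=O(\Lambda^{-4})$, and so $\|s\|=O(1/\nu)$. Applying $P$ to (23) gives $\|(y_j)_j\|=O(1)$, since $\sum\|T_j\|=O(\Lambda^{-2})$. The first coordinate of (23) then gives $\nu_0h=1+O(\Lambda^{-2})$. Thus $h\asymp1/\nu$.

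By (17), block $j$ of $As$ equals

$$\nu_1E_js-\alpha_ju^j+O\Big(\Lambda^4\gamma_jh\sum_i\bar\kappa_i\Big),\qquad\alpha_j\asymp\bar\kappa_{j-1}h.$$

Formula (21), and the same cancellation of tilts in $C_0$, give $\|E_jg\|=O(\Lambda\gamma_j)$. By Lemma 4.2, the terms $T_i^Ty_i$ contribute $O(\Lambda^3\gamma_j)$ to block $j$. Solving this block of (23) for $(E_j+T_j)s$, we obtain

$$E_js=\alpha_j(\nu_1I+W_j)^{-1}u^j+O\Big(\Big(\Lambda^3+\Lambda^4h\sum_i\bar\kappa_i\Big)\gamma_jh\Big).$$

This implies (20). Indeed, $h\sum\bar\kappa_i=O(1)$ always. If $h<1$, then also $h\sum\bar\kappa_i\le1/\Lambda$ and $\alpha_j=O(\gamma_j)$.

Put $p_k=\Lambda^{-6}\gamma_j\alpha_j/\nu_1$. The matrix $\nu_1(\nu_1I+W_j)^{-1}$ fixes $b_{J_j+1}$, and it differs from $I$ by at most $\min\{1,\|W_j\|/\nu_1\}$ in norm. Every chain of level $j$, including all its future kinks, is $O(\Lambda\gamma_j^2)$-Lipschitz. Hence (22) holds with

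$$\epsilon_I=O\big(\Lambda p_k\min\{1,\Lambda^2\gamma_j^2h/w_j\}+\Lambda^{9/2}\gamma_j^2h\big),$$

which gives both bounds. □

**The birth rule.** Fix $j\ge1$ and drop it from the notation. Put $S_k=\sum_{l<k}(p_l-d_l)$. If piece $J$ was born at index $k_J$, then piece $J+1$ is born at the first $k>k_J$ with

$$o:=S_k-S_{k_J}-4w\ge0.$$

This iterate is fresh, because $p_l\le d_l$ whenever $h_l<1$. After updating the chains, choose the constant of the new piece so that

$$\ell_{J+1}(x_k)=\max_{I\le J}\ell_I(x_k)+\Lambda^3o-w. \tag{24}$$

**Lemma 4.4.** *Births do not change the function near earlier iterates. If a piece of level $j$, born at $x_i$, has positive weight at $x_k$, then*

$$\sum_{l=i}^{k-1}\bar\kappa_{j-1}(l)h_l^2\le\Lambda^{15}\gamma_j\big(t_k-t_i+\gamma_j^{-1/2}\big). \tag{25}$$

*Proof.* Let $M_l$ be the largest value at $x_l$ of the pieces born up to $x_l$. A birth at $x_{l+1}$ raises this maximum by at most $\Lambda^3o\le\Lambda^3p_l$. By (22), during step $l$ an unborn piece gains on the maximum at least

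$$(3\Lambda^3-\Lambda^2-\Lambda^3)p_l-d_l\ge\Lambda^3(p_l-d_l).$$

If piece $J+1$ is born at $x_k$, then $S_k-S_l>o$ for all $l<k$. So (24) implies $\ell_{J+1}(x_l)<M_l-w$. This proves the first claim.

Now let $I$ be the piece in the second claim. Its *gap* $M_l-\ell_I(x_l)$ is nonnegative at $l=i$ and smaller than $w$ at $l=k$. Divide the steps from $i$ to $k$ into periods at the births. In a period, let $\mathsf P$ and $\mathsf D$ be the sums of the $p_l$ and of the $d_l$.

A complete period has $\mathsf P=\mathsf D+4w+o$, where $o$ refers to the birth that ends it. By (22) and (24), the gap increases over it by at least

$$\Lambda^3o-w-2\Lambda^2\mathsf P-\mathsf D. \tag{26}$$

If $o+\mathsf D\ge w$, this is at least $o+w-O(\Lambda^2\mathsf D)$.

Suppose instead that $o+\mathsf D<w$ and that the period is not the first one. Then all $p_l\le5w$, and the newest piece differs from $I$. That piece starts within $w$ of the maximum and, by (22), gains at least $\mathsf P-\mathsf D\ge4w$ on $\ell_I$. The gap therefore increases by at least $3w\ge o+w$.

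In the first period, (26) is at least $o+w-O(\Lambda^2(\mathsf D+w))$. In the last, incomplete period we have $\mathsf P<\mathsf D+4w$, so the gap decreases by at most $O(\Lambda^2(\mathsf D+w))$. Adding over the periods gives

$$\sum_{l=i}^{k-1}p_l=O\Big(\Lambda^2\Big(w+\sum_{l=i}^{k-1}d_l\Big)\Big),$$

which implies (25). □

The construction is now complete and consistent. By (25), an old piece loses its weight when the steps are long. The remaining pieces are young, so their kinks are large.

**Lemma 4.5.** $t_N\le4^mHN$.

*Proof.* Put $H_j=4^jH$ and

$$q^j_k=\max_{i\le k}\big[k-i-(t_k-t_i)/H_j\big],\qquad\text{so that}\qquad q^j_{k+1}=\max\{0,\ q^j_k+1-h_k/H_j\}.$$

Call step $l$ *$j$-long* if $h_l\ge H_j(1+q^j_l)$. By the recursion, the other steps with $i\le l<k$ have total length at most

$$H_j(k-i+q^j_i)\le H_j(k-i+q_i^{j+1})\le H_jq^{j+1}_k+(t_k-t_i)/4. \tag{27}$$

We prove by induction on $j$ that

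$$\bar\kappa_j(k)\ge\gamma_j\big/\sqrt{n_j+2q^j_k}\qquad\text{for all }k. \tag{28}$$

Note that (28) implies $h_l\bar\kappa_j(l)\ge H\gamma_j/\sqrt{n_j}$ on every $j$-long step.

If the current cluster began at $x_i$, then $q^0_k\ge(k-i)/2$, and the counter of $C_0$ is at most $k-i+1$. This proves (28) for $j=0$.

Assume (28) for some $j<m$. Consider a piece of level $j+1$, born at $x_i$, with positive weight at $x_k$. Write $T=t_k-t_i$ and $q=q^{j+1}_k$. By (15), each $j$-long step has $h_l\bar\kappa_j(l)\ge4\Lambda^{15}\gamma_{j+1}$. Thus (25) and (27) give

$$4\big(\tfrac34T-H_jq\big)\le T+\gamma_{j+1}^{-1/2}.$$

Consequently $k-i+1\le q+T/H_{j+1}+1\le n_{j+1}+2q$. The piece has at most this many ordinary kinks, which proves (28) for $j+1$.

Since $n_m\le2$, an $m$-long step would have $h_l\bar\kappa_m(l)\ge H\Lambda^{-20}/2$. This contradicts Lemma 4.3. So no step is $m$-long, and the first bound in (27), with $i=0$ and $k=N$, proves the lemma. □

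*Proof of Theorem 4.1.* Let $R_1=10\cdot4^mHN=N^{15/14}\Lambda^{O(1)}$. Let $f$ be the final function (19) plus $(\|x\|-R_1)_+^3$. By (20) and Lemma 4.5, $\|x_k\|\le R_1/5$, so the added term changes no answer.

Group the ordinary kinks of a chain by dyadic size. There are $O(\Lambda)$ groups, and within a group the centers are separated by a constant multiple of the size. Mirror centers are at least $1$ apart. Hence (16) gives $\|\nabla^3C\|=O(\Lambda)$ for every chain $C$.

For a chain of level $j\ge1$, interpolation with $\|\nabla C\|=O(\Lambda\gamma_j^2)$ gives $\|\nabla^2C\|=O(\Lambda\gamma_j)$. The pieces have gradients $O(\sqrt\Lambda\,\gamma_j)$. By (18) and the chain rule, each smooth maximum has third derivative $O(\Lambda^{7/2})$. The added term has an $O(1)$-Lipschitz Hessian. Thus $\nabla^2f$ is $\Lambda^5$-Lipschitz.

The gradient of (19) is everywhere within $1/\Lambda$ of $-\mathbf e$. So $f$ has a minimizer of norm at most $R_1+1$, and for $k\le N$,

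$$\|\nabla f(x_k)\|\ge1/2,\qquad f(x_k)-f(R_1\mathbf e)\ge R_1/2.$$

This proves the theorem for $L=\Lambda^5$ and $R=R_1+1$. Rescaling the variable and the function maps deterministic rules to deterministic rules, which gives the general case. The dimension is at most $1+m2^\Lambda=O(N\log\log N)$. □

## 5 Final remarks

For convex functions with Lipschitz continuous Hessian, the optimal dimension-independent exponent of deterministic rules for (2) is $15/7$. It lies strictly between the exponent $2$ of the known algebraic rules and the exponent $7/2$ of general second-order methods.

The gain over $2$ requires giving up the guaranteed descent of [9]. To see this, take $L=1$, $R=6N+2$ and $f_a(t)=-t+(t-a)_+^3/6$, and run a rule on $f_{6N}$ from $0$. If its first step longer than $\sqrt6$ starts at $t_k$, with $k<N$, then the rule takes the same step on $f_{t_k}$ and increases that function. A rule that always descends thus has $t_N\le\sqrt6N$, and its error is $\Omega(LR^3/N^2)$.

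We have not optimized the constants or the powers of the logarithm, and we make no claim about the practical performance of Algorithm 1. Theorem 4.1 does not cover randomized rules, methods that evaluate and reject trial points, or fixed dimension.
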